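\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{enumitem,colonequals}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On the Convergence of Adam, Reordered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Heilman and Mohanty showed that projected Adam has nonzero average regret on linear functions with slopes $2+\delta,-1,-1$, presented periodically or i.i.d.  We ask whether another order of the same data would make Adam converge.  For $\beta_1\leq\beta_2$ we show that the periodic order is already the best one.  If Adam drifts the wrong way on periodic slopes $a,-1,\ldots,-1$, then it converges to the worst point on any number of copies of these data, however each epoch is permuted.  Large momentum changes the answer.  For the slopes $2+\delta,-1,-1$ with small $\delta$, a convergent order exists when $1-\beta_1$ is at most a small constant times $\beta_2^2(1-\beta_2)$, and this is sharp up to the constant.  Random reshuffling fails for all $\beta_1,\beta_2\in[0,1)$.
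\end{abstract}

\maketitle

\section{Introduction}

Consider online minimization of linear functions $f_t(x)=g_tx$ on $[-1,1]$.  An algorithm chooses $x_t\in[-1,1]$ after seeing the slopes $g_1,\ldots,g_{t-1}$, and its regret after $T$ steps is
\[
    R_T\colonequals\sum_{t=1}^T f_t(x_t)-\min_{x\in[-1,1]}\sum_{t=1}^T f_t(x).
\]
We study the following algorithm.  All slopes below satisfy $|g_t|\geq1$, so it is well defined even when $\eps=0$.

\begin{definition}[\textbf{Projected Adam {\cite{kb15}}}]\label{adamopt}
Let $b\colonequals\beta_1\in[0,1)$, $q\colonequals\beta_2\in[0,1)$ and $\eps\geq0$.  Starting from $m_0=v_0=0$ and any $x_1\in[-1,1]$, set, for all $t\geq1$,
\begin{gather*}
    m_t\colonequals bm_{t-1}+(1-b)g_t,\qquad
    v_t\colonequals qv_{t-1}+(1-q)g_t^2,\\
    h_t\colonequals\frac{m_t}{\sqrt{v_t}+\eps},\qquad
    x_{t+1}\colonequals\Pi_{[-1,1]}(x_t-\alpha_th_t).
\end{gather*}
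Here $\Pi_{[-1,1]}$ is the nearest point projection.  We always assume that the step sizes $\alpha_t>0$ satisfy
\begin{equation}\label{steps}
    \lim_{t\to\infty}\alpha_t=0,\qquad
    \lim_{t\to\infty}\frac{\alpha_{t+1}}{\alpha_t}=1,\qquad
    \sum_{t=1}^\infty\alpha_t=\infty.
\end{equation}
\end{definition}

Reddi, Kale and Kumar \cite{rkk18} found that $R_T/T$ need not tend to zero when $\beta_1<\sqrt{\beta_2}$.  Their example repeats one large positive slope followed by many slopes equal to $-1$.  Heilman and Mohanty recently removed the restriction on $\beta_1,\beta_2$, using a period of three.

\begin{theorem}[{\cite[Theorems 5.1 and A.1]{hm26}}]\label{hmthm}
For all $\beta_1,\beta_2\in[0,1)$ and $\eps\geq0$, there is $\delta>0$ such that the three-periodic slopes $2+\delta,-1,-1$ give $x_t\to1$ and $R_T/T\to2\delta/3$.  If $\alpha_t=\alpha/\sqrt t$, the same statement holds almost surely when each $g_t$ is drawn independently and uniformly from this list.
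\end{theorem}

Each of these counterexamples consists of a data set and an order in which the data are presented.  The user of Adam cannot choose the data, but can choose the order.  For stochastic gradient descent, well chosen permutations are provably better than random ones \cite{rlp22,lgd22}.  For Adam the order matters even more: it determines the denominators by which each slope is divided, so it can affect the limit of the iterates.  We therefore ask:
\begin{center}
\emph{Can Adam be made to converge on these examples by reordering the data?}
\end{center}

\subsection{Our Contribution}

Fix an integer $n\geq3$ and $\delta>0$, and let $a\colonequals n-1+\delta$.

\begin{definition}[\textbf{Orders}]
Let $\mathcal D_k$ be the list consisting of $k$ copies of $a$ and $k(n-1)$ copies of $-1$.  A sequence of slopes $g_1,g_2,\ldots$ is an \emph{order} if there is $k\geq1$ such that every epoch $(g_{jkn+1},\ldots,g_{(j+1)kn})$, $j\geq0$, is a permutation of $\mathcal D_k$.  The \emph{evenly spaced order} is the $n$-periodic sequence $a,-1,\ldots,-1$.
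\end{definition}

The permutation can change from one epoch to the next.  So, a statement about all orders covers every rule for selecting permutations, including random rules and rules that inspect $x_t,m_t,v_t$.  The mean slope is $\delta/n>0$, so the best point is $x=-1$ and the worst point is $x=1$.

For the evenly spaced order, the sum of $h_t$ over one period converges to
\begin{equation}\label{sdef}
    S(a)\colonequals\sum_{i=0}^{n-1}\frac{M_i^*}{\sqrt{V_i^*}+\eps},
\end{equation}
where, with the convention $0^0=1$,
\[
    M_i^*\colonequals(a+1)\frac{(1-b)b^i}{1-b^n}-1,\qquad
    V_i^*\colonequals1+(a^2-1)\frac{(1-q)q^i}{1-q^n}.
\]
For $n=3$, this is the function $S$ of \cite{hm26}.  Our main result says that the sign of this one number decides whether any order succeeds.

\begin{theorem}[Main]\label{thm:main}
Let $0\leq\beta_1\leq\beta_2<1$, $\eps\geq0$, $n\geq3$ and $a=n-1+\delta$ with $\delta>0$.
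\begin{enumerate}[label=(\roman*)]
\item If $S(a)>0$, then the evenly spaced order gives $x_t\to-1$ and $R_T/T\to0$.
\item If $S(a)<0$, then every order gives $x_t\to1$ and $R_T/T\to2\delta/n$.
\end{enumerate}
Case (ii) occurs for all sufficiently small $\delta>0$, depending only on $\beta_1,\beta_2,\eps,n$.
\end{theorem}

The usual choices $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$ are covered, as is RMSProp ($\beta_1=0$).  For these parameters, the periodic order in Theorem \ref{hmthm} may look adversarial, but no order gives Adam a more favorable drift (Theorem \ref{thm:drift}).

Theorem \ref{hmthm} holds for all $\beta_1,\beta_2$, so one might expect the same of Theorem \ref{thm:main}.  That expectation is false for every $\beta_2>0$.  For the data of Theorem \ref{hmthm}, we determine up to a constant factor how much momentum is needed before reordering helps.

\begin{theorem}\label{thm:main2}
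There is an absolute constant $c_0>0$ such that the following holds for $n=3$, all $\beta_1,\beta_2\in[0,1)$ and all $\eps\geq0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\beta_1\leq\sqrt{\beta_2}$ or $1-\beta_1\geq24\,\beta_2^2(1-\beta_2)$.  Then for all sufficiently small $\delta>0$, every order gives $x_t\to1$ and $R_T/T\to2\delta/3$.
\item Suppose $1-\beta_1\leq c_0\,\beta_2^2(1-\beta_2)$.  Then there are $k\geq1$ and a permutation of $\mathcal D_k$ which, when used in every epoch, gives $x_t\to-1$ and $R_T/T\to0$ for all sufficiently small $\delta>0$.
\end{enumerate}
\end{theorem}

The permutation in (ii) has to be designed.  Shuffling the data in each epoch fails for all parameters.

\begin{theorem}\label{thm:main3}
Let $n=3$, $\beta_1,\beta_2\in[0,1)$, $\eps\geq0$ and $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$.  There is $d>0$, depending only on $\beta_1,\beta_2,\eps$, such that the following holds for all $0<\delta\leq d$ and $k\geq1$.  If the epochs are independent uniformly random permutations of $\mathcal D_k$, then $x_t\to1$ and $R_T/T\to2\delta/3$ almost surely.
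\end{theorem}

We do not treat the borderline case $S(a)=0$, and we have not found the exact boundary between the two cases of Theorem \ref{thm:main2}.

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
\item Adam forgets old slopes exponentially fast, so it suffices to bound the mean of $h_t$ uniformly over periodic orders of all periods.
\item The moments $m_t$ and $v_t$ are then affine functions of two discounted counts $B_t$ and $Q_t$ of the slope $a$.  An integral formula for $1/(\sqrt v+\eps)$ reduces the problem to maximizing the mean of $(B_t-\theta)/(Q_t+s)$, for constants $\theta,s>0$.
\item A queueing argument shows that even spacing minimizes the mean of every convex function of $Q_t$.
\item The ratio $B_t/(Q_t+s)$ is neither convex nor concave.  However, when $\beta_1\leq\beta_2$, its jump at an occurrence of $a$ is a concave function of the jumps of $\log B_t$ and $\log(Q_t+s)$.  We apply Jensen's inequality to these jumps.
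\item This leaves an error term, which is absorbed by $-\theta/(Q_t+s)$ if $\theta$ exceeds an explicit number.  The assumption $S(a)\leq0$ guarantees that $\theta$ is large enough.
\end{itemize}

\subsection{Organization}

Sections \ref{sec:steady}--\ref{sec:proj} contain the lemmas for Theorem \ref{thm:main}, whose proof is completed in Section \ref{sec:main}.  The two parts of Theorem \ref{thm:main2} are proven in Sections \ref{sec:moderate} and \ref{sec:large}.  Appendix \ref{sec:rr} treats random reshuffling.

\subsection{Further Discussion and Related Work}

\subsubsection{Counterexamples for Adam}

The closest work is \cite{hm26}.  From it we take the data set, the study of the steady-state drift near mean slope zero, and the treatment of the projection.  Appendix \ref{sec:rr} adapts its use of Harris's inequality to sampling without replacement.  Other instances with linear regret for all $\beta_1,\beta_2$ appear in \cite[Corollary 6.5]{anon26}, and Dereich, Do, Jentzen and von Wurstemberger \cite{ddj25} show that asymmetric i.i.d.\ data lead Adam to the wrong limit on quadratic problems.  These results concern a specified way of sampling.  When $\beta_1=\beta_2=0$, the drift trivially does not depend on the order.  For general $\beta_1\leq\beta_2$, we know of no earlier result identifying the best order, or giving a counterexample for all orders and all $k$.

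\subsubsection{Positive results}

Zhang et al.\ \cite{zhang22,zhang26} fix a finite sum, and prove convergence to a neighborhood of the critical points when $\beta_1<\sqrt{\beta_2}$ and $\beta_2$ is large enough.  This is consistent with our results, since for fixed $\delta>0$ we have $S(a)\to\delta/(\sqrt{(a^2+n-1)/n}+\eps)>0$ as $\beta_2\to1$.  The condition $\beta_1\leq\beta_2$ also appears in the work of Xie and Li \cite[Section 4.1]{xl24}, who bound the size of the time-averaged Adam update.  Their bound uses telescoping sums of $\log v_t$, and we use a similar telescoping in Lemma \ref{lem:key}.

\subsubsection{Optimality of even spacing}

Evenly spaced sequences are extremal in many problems.  Hajek \cite{hajek85} proved this for multimodular costs, with applications to queues.  Jenkinson \cite{jenkinson08} showed that Sturmian measures are least in convex order among invariant measures of the doubling map with a given mean.  Lemma \ref{lem:convex} is a result of this type, and for $q=1/2$ it is a special case of Jenkinson's theorem.  It would suffice when $\beta_1=\beta_2$, where the steady-state update is a concave function of the second moment.  The main new step is Lemma \ref{lem:key}, which handles a ratio of two averages with different decay rates.

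\section{Steady-state Drift of a Pattern}\label{sec:steady}

Throughout, $a\geq n-1\geq2$ and $\phi(v)\colonequals1/(\sqrt v+\eps)$.  A sequence $X\in\{0,1\}^{\Z}$ encodes the slopes $(a+1)X_t-1$, whose squares are $1+(a^2-1)X_t$.  Define
\begin{equation}\label{bqdef}
    B_t\colonequals\sum_{\ell\geq0}b^\ell X_{t-\ell},\qquad
    Q_t\colonequals\sum_{\ell\geq0}q^\ell X_{t-\ell}.
\end{equation}
The steady-state versions of $m_t,v_t,h_t$ are
\begin{equation}\label{mvdef}
\begin{gathered}
    M_t\colonequals(a+1)(1-b)B_t-1,\qquad
    V_t\colonequals1+(a^2-1)(1-q)Q_t,\\
    H_t\colonequals M_t\,\phi(V_t).
\end{gathered}
\end{equation}
We call $X$ a \emph{pattern} if, for some $k\geq1$, it is $kn$-periodic with exactly $k$ ones per period.  We write $\av{\cdot}$ for the average over a period, and we define the \emph{drift} of a pattern by
\[
    D(X)\colonequals\av{H}.
\]
Adam subtracts $\alpha_th_t$, so negative drift pushes $x_t$ toward the worst point $x=1$.  Let $X^*$ be the indicator function of $n\Z$.  Quantities computed from $X^*$ carry a star.  Thus
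\begin{equation}\label{star}
    B_i^*=\frac{b^i}{1-b^n},\qquad Q_i^*=\frac{q^i}{1-q^n},\qquad\forall\,0\leq i<n,
\end{equation}
and $D(X^*)=S(a)/n$.

\begin{lemma}\label{lem:memory}
Let $\rho\colonequals\max(b,q,1/2)$.  There is $C<\infty$, depending only on $a,b,q$, with the following property.  Let $g_1,g_2,\ldots\in\{a,-1\}$, let $X\in\{0,1\}^\Z$, and let $0\leq\ell\leq t$ with $t\geq1$.  If $g_r=(a+1)X_r-1$ for all $t-\ell<r\leq t$, then
\[
    |h_t|\leq C,\qquad |h_t-H_t|\leq C\rho^\ell.
\]
\end{lemma}

\begin{proof}
The pairs $(m_r,v_r)$ and $(M_r,V_r)$ obey the same recursion for $t-\ell<r\leq t$.  Hence $|m_t-M_t|\leq2ab^\ell$ and $|v_t-V_t|\leq a^2q^\ell$.  At time $t$ both pairs lie in $[-a,a]\times[1-q,a^2]$, where $(m,v)\mapsto m\phi(v)$ is bounded and Lipschitz, uniformly in $\eps$.
\end{proof}

For $n=3$, the next lemma is in \cite[Section 3]{hm26}.

\begin{lemma}\label{lem:negative}
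For all $b,q\in[0,1)$ and $\eps\geq0$, we have $S(n-1)<0$.
\end{lemma}

\begin{proof}
When $a=n-1$ we have $\sum_{i=0}^{n-1}M_i^*=0$, so
\[
    S(n-1)=\frac1n\sum_{0\leq i<j<n}(M_i^*-M_j^*)\bigl(\phi(V_i^*)-\phi(V_j^*)\bigr).
\]
Both $M_i^*$ and $V_i^*$ are nonincreasing in $i$, and $\phi$ is strictly decreasing, so no term is positive.  The term $(i,j)=(0,1)$ is negative since $b,q<1$ and $a>1$.
\end{proof}

\section{Even Spacing and Convex Order}\label{sec:convex}

We first compare the second moment of an arbitrary pattern with that of $X^*$.  Given a pattern with $k$ ones in each period of length $kn$, list the times with $X_t=1$ in increasing order as $(\tau_j)_{j\in\Z}$.  Then $\tau_{j+k}=\tau_j+kn$.

\begin{lemma}\label{lem:convex}
Let $0<q<1$.  For every pattern $X$ and every convex function $\Psi$ on $[0,\infty)$,
\[
    \av{\Psi(Q)}\geq\av{\Psi(Q^*)}.
\]
\end{lemma}

\begin{proof}
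On the finitely many values of $Q$ and $Q^*$, the function $\Psi$ agrees with an affine function plus a nonnegative combination of functions $y\mapsto(c-y)_+$.  Also $\av Q=\av{Q^*}=1/(n(1-q))$.  Since $Q_0^*>\cdots>Q_{n-1}^*$, it therefore suffices to show that
\begin{equation}\label{stoploss}
    \av{(c-Q)_+}\geq\frac1n\sum_{i=r}^{n-1}(c-Q_i^*)
\end{equation}
for all real $c$ and all integers $0\leq r\leq n$.  The cases $r=0$ and $r=n$ are immediate, so let $0<r<n$.

Think of a queue in which customer $j$ arrives at time $\tau_j$ and needs $r$ units of service.  That service starts at time
\[
    \tau_j'\colonequals\max_{i\leq j}\bigl(\tau_i+(j-i)r\bigr).
\]
The maximum exists since $r<n$.  We have
\[
    \tau_j'\geq\tau_j,\qquad\tau_{j+1}'\geq\tau_j'+r,\qquad\tau_{j+k}'=\tau_j'+kn.
\]
Call an integer \emph{busy} if it lies in one of the disjoint intervals $[\tau_j',\tau_j'+r)$, and \emph{idle} otherwise.  There are $k(n-r)$ idle times per period.

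If the maximum defining $\tau_j'$ is attained at $i$, then $\tau_l'=\tau_i+(l-i)r$ for all $i\leq l\leq j$.  So every integer in $[\tau_j,\tau_j']$ is busy.  Consequently, for idle $t$ we have $\tau_j\leq t$ if and only if $\tau_j'\leq t$, and then
\begin{equation}\label{delay}
    Q_t=\sum_{j\colon\tau_j\leq t}q^{t-\tau_j}
    \leq\sum_{j\colon\tau_j'\leq t}q^{t-\tau_j'}\equalscolon Q_t'.
\end{equation}

For each $l\geq0$, the mean of $\tau_j'-\tau_{j-l}'$ over $1\leq j\leq k$ is $ln$.  So Jensen's inequality gives
\[
    \frac1k\sum_{j=1}^kQ'_{\tau_j'+i}
    =q^i\sum_{l\geq0}\frac1k\sum_{j=1}^kq^{\tau_j'-\tau_{j-l}'}
    \geq q^i\sum_{l\geq0}q^{ln}=Q_i^*,\qquad\forall\,0\leq i<r.
\]
That is, the sum of $Q'$ over the busy times of a period is at least $k\sum_{i=0}^{r-1}Q_i^*$.  The sum of $Q'$ over the whole period is $k/(1-q)=k\sum_{i=0}^{n-1}Q_i^*$.  By \eqref{delay}, the sum of $Q$ over the idle times of a period is then at most $k\sum_{i=r}^{n-1}Q_i^*$.  Bounding $(c-Q_t)_+$ below by $c-Q_t$ at idle times and by $0$ at busy times proves \eqref{stoploss}.
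\end{proof}

\section{The Drift Inequality}\label{sec:drift}

We now bring in the first moment.  For $q>0$, define
\begin{equation}\label{thetadef}
    \theta_0\colonequals\frac{\av{B^*/Q^*}}{\av{1/Q^*}}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $0\leq b\leq q<1$ with $q>0$.  For every pattern $X$, every $s>0$ and every $\theta\geq\theta_0$,
\[
    \av{\frac{B-\theta}{Q+s}}\leq\av{\frac{B^*-\theta}{Q^*+s}}.
\]
\end{lemma}

\begin{proof}
For $s>0$, let
\[
    G(s)\colonequals n\av{\frac{B}{Q+s}},\qquad
    \Delta(s)\colonequals G(s)-G^*(s),\qquad
    E(s)\colonequals n\av{\frac1{Q+s}}-n\av{\frac1{Q^*+s}}.
\]
Applying Lemma \ref{lem:convex} to $y\mapsto(y+s)^{-1}$ and to $y\mapsto(y+s)^{-2}$ gives
\begin{equation}\label{emono}
    E(s)\geq0,\qquad E'(s)\leq0,\qquad\forall\,s>0.
\end{equation}
The lemma asserts that $\Delta(s)\leq\theta E(s)$, so it suffices to prove
\begin{equation}\label{goal}
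    \Delta(s)\leq\theta_0E(s).
\end{equation}
Both sides are continuous in $b$, so we may assume $b>0$.  Then $B_t,Q_t>0$ for all $t$.  Set
\[
    z\colonequals\frac bq\leq1,\qquad
    u\colonequals\frac{b^n}{1-b^n},\qquad
    w\colonequals\frac{q^n}{1-q^n}\geq u.
\]
Since $\sum_{i=0}^{n-1}q^{-i}=q/((1-q)w)$, equations \eqref{star} and \eqref{thetadef} give
\begin{equation}\label{thetaform}
    \theta_0=w(u+1)\,\frac{1-q}{q}\sum_{i=0}^{n-1}z^i.
\end{equation}

\textbf{Step 1.  Passing from time averages to jumps.}  By \eqref{bqdef}, $(bB_{t-1},qQ_{t-1})=(B_t-X_t,Q_t-X_t)$.  So, for any real function $U$ on $(0,\infty)^2$, periodicity gives
\begin{equation}\label{jump}
    n\av{U(B,Q)-U(bB,qQ)}
    =\frac1k\sum_{j=1}^k\Bigl[U(B_{\tau_j},Q_{\tau_j})-U(B_{\tau_j}-1,Q_{\tau_j}-1)\Bigr].
\end{equation}
Define
\[
    u_j\colonequals B_{\tau_j}-1,\qquad c_j\colonequals Q_{\tau_j}-1+s,\qquad
    \xi_j\colonequals\log\frac{c_j+1}{c_j},\qquad\eta_j\colonequals\log\frac{u_j+1}{u_j}.
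\]
Since $0<b\leq q$, we have $0<u_j<c_j$, and hence $0<\xi_j<\eta_j$.  Using $U=\log B$ and $U=\log(Q+s)$ in \eqref{jump}, we get
\begin{equation}\label{means}
    \frac1k\sum_{j=1}^k\eta_j=n\log\frac1b\equalscolon\bar\eta,\qquad
    \frac1k\sum_{j=1}^k\xi_j=n\av{\log\frac{Q+s}{qQ+s}}\equalscolon K(s).
\end{equation}
Note that $\bar\eta$ does not depend on the pattern.  Using $U=B/(Q+s)$, we get
\begin{equation}\label{gjump}
    G(s)-zG(s/q)=\frac1k\sum_{j=1}^k\Bigl[\frac{u_j+1}{c_j+1}-\frac{u_j}{c_j}\Bigr]
    =\frac1k\sum_{j=1}^kF(\xi_j,\eta_j),
\end{equation}
where
\[
    F(\xi,\eta)\colonequals\frac{(1-e^{-\xi})(1-e^{\xi-\eta})}{1-e^{-\eta}}
    =\frac{2}{\coth\frac{\xi}{2}+\coth\frac{\eta-\xi}{2}}.
\]

\textbf{Step 2.  Concavity.}  The function $F$ is the harmonic mean of $\tanh(\xi/2)$ and $\tanh((\eta-\xi)/2)$.  These two functions are positive and concave on the convex set $\{0<\xi<\eta\}$, and the harmonic mean is concave and increasing in each argument.  So $F$ is concave on this set.  By \eqref{means}, \eqref{gjump} and Jensen's inequality,
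\[
    G(s)-zG(s/q)\leq F(K(s),\bar\eta).
\]
Equality holds for $X^*$, since there $u_j=u$ and $c_j=c\colonequals w+s$ for all $j$.  Subtracting, and using concavity again,
\begin{equation}\label{tangent}
    \Delta(s)-z\Delta(s/q)\leq-\frac{\partial F}{\partial\xi}(K^*(s),\bar\eta)\cdot\bigl(K^*(s)-K(s)\bigr).
\end{equation}
We bound the two factors.  We have $\partial F/\partial\xi=(e^{-\xi}-e^{\xi-\eta})/(1-e^{-\eta})$, with $e^{-K^*(s)}=c/(c+1)$ and $e^{-\bar\eta}=u/(u+1)$.  Therefore
\[
    -\frac{\partial F}{\partial\xi}(K^*(s),\bar\eta)
    =\frac{u(c+1)}{c}-\frac{(u+1)c}{c+1}
    =\frac{u(u+1)-(c-u)^2}{c(c+1)}
    \leq\frac{u(u+1)}{c(c+1)}.
\]
Next, $\log\frac{y+s}{qy+s}=\log\frac1q-\int_s^{s/q}\frac{dr}{y+r}$ for $y\geq0$.  So, by \eqref{emono},
\[
    0\leq K^*(s)-K(s)=\int_s^{s/q}E(r)\,dr\leq\frac{1-q}{q}\,s\,E(s).
\]
Substituting into \eqref{tangent},
\begin{equation}\label{onescale}
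    \Delta(s)-z\Delta(s/q)
    \leq u(u+1)\,\frac{1-q}{q}\cdot\frac{s}{(w+s)(w+1+s)}\,E(s),\qquad\forall\,s>0.
\end{equation}

\textbf{Step 3.  Summing over scales.}  Fix $s>0$.  For $i\geq0$ let $s_i\colonequals sq^{-i}$ and $e_i\colonequals(w+1)/(w+1+s_i)$.  The sequence $(e_i)$ is decreasing and lies in $(0,1)$.  Since $w=q^n(w+1)$, we have $e_{i+n}=w/(w+s_i)$, so
\[
    \frac{s_i}{(w+s_i)(w+1+s_i)}=e_i-e_{i+n}.
\]
Apply \eqref{onescale} at $s_i$, multiply by $z^i$, and sum over $i\geq0$.  The left side telescopes to $\Delta(s)$, since $z\leq1$ and $\Delta(s_i)\to0$.  Also $E(s_i)\leq E(s)$ by \eqref{emono}.  Hence
\[
    \Delta(s)\leq u(u+1)\,\frac{1-q}{q}\,E(s)\sum_{i\geq0}z^i(e_i-e_{i+n}).
\]
For each $0\leq r<n$, the terms with $i\equiv r\pmod n$ add up to at most $z^re_r\leq z^r$.  Now \eqref{goal} follows from \eqref{thetaform} and $u\leq w$.
\end{proof}

\begin{theorem}[Even spacing maximizes the drift]\label{thm:drift}
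Let $0\leq b\leq q<1$ and $\eps\geq0$.  If $S(a)\leq0$, then $D(X)\leq D(X^*)=S(a)/n$ for every pattern $X$.
\end{theorem}

\begin{proof}
If $q=0$, then $b=0$, so $H_t$ depends only on $X_t$ and all patterns have the same drift.  Let $q>0$.  We use the elementary integral
\[
    \phi(v)=\frac2\pi\int_0^\infty\frac{r^2}{r^2+\eps^2}\cdot\frac{dr}{v+r^2},\qquad\forall\,v>0.
\]
Set $\theta\colonequals1/((a+1)(1-b))$, and substitute $s=(1+r^2)/((a^2-1)(1-q))$.  By \eqref{mvdef}, there is a nonzero positive measure $\mu$ on $(0,\infty)$, not depending on $X$ or $t$, such that $\int s^{-1}d\mu(s)<\infty$ and
\begin{equation}\label{mixture}
    H_t=\int\frac{B_t-\theta}{Q_t+s}\,d\mu(s).
\end{equation}
By Lemma \ref{lem:key}, it remains to show that $\theta\geq\theta_0$.

Suppose $\theta<\theta_0$.  For $0\leq i<n$, let
\[
    d_i\colonequals\frac{B_i^*-\theta}{Q_i^*},\qquad
    p_i\colonequals\int\frac{Q_i^*}{Q_i^*+s}\,d\mu(s)>0.
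\]
Then $\sum_id_i>0$ by \eqref{thetadef}.  Let $i_0$ be the largest index with $d_{i_0}>0$.  Since $B_i^*$ is nonincreasing in $i$, we have $d_i>0$ for $i\leq i_0$ and $d_i\leq0$ for $i>i_0$.  Since $p_i$ is decreasing in $i$,
\[
    S(a)\stackrel{\eqref{mixture}}{=}\sum_{i=0}^{n-1}d_ip_i\geq p_{i_0}\sum_{i=0}^{n-1}d_i>0.
\]
This contradicts $S(a)\leq0$.
\end{proof}

\section{A projection lemma}\label{sec:proj}

We now pass from the drift to the iterates.  The first lemma is the argument of \cite[Appendix A, Step 4]{hm26}, stated in terms of blocks.

\begin{lemma}\label{lem:projection}
Let $x_1\in[-1,1]$ and $x_{t+1}=\Pi_{[-1,1]}(x_t+y_t)$ for all $t\geq1$.  Partition $\{1,2,\ldots\}$ into consecutive finite intervals $I_1,I_2,\ldots$, and let $Y_j\colonequals\sum_{t\in I_j}y_t$.  Suppose that $\sum_{t\in I_j}|y_t|\to0$, that $Y_j\geq0$ for all large $j$, and that $\sum_jY_j=\infty$.  Then $x_t\to1$.
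\end{lemma}

\begin{proof}
An interval of integers is a union of complete blocks and at most two partial blocks.  Hence $\sum_{t=1}^Ty_t\to\infty$ as $T\to\infty$, and
\[
    \omega_r\colonequals\sup_{T\geq r}\Bigl(-\sum_{t=r}^{T-1}y_t\Bigr)\to0\qquad\text{as }r\to\infty.
\]
If $x_{t+1}<1$, then $x_{t+1}\geq x_t+y_t$.  Since the partial sums of $(y_t)$ tend to infinity, $x_t=1$ for infinitely many $t$.  For large $T$, let $r(T)\leq T$ be the last such time.  Then $x_T\geq1-\omega_{r(T)}$ and $r(T)\to\infty$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $b,q\in[0,1)$, $\eps\geq0$ and $a=n-1+\delta$ with $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item If a pattern $X$ has $D(X)>0$, then the order $g_t=(a+1)X_t-1$ gives $x_t\to-1$ and $R_T/T\to0$.
\item If there is $\gamma>0$ such that $D(X)\leq-\gamma$ for all patterns $X$, then every order gives $x_t\to1$ and $R_T/T\to2\delta/n$.
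\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (ii).  Fix an order, and partition time into blocks $I_j$ of a common length $P$ that is a multiple of the epoch length.  Extending the slopes on $I_j$ periodically defines a pattern $X^{(j)}$.  By Lemma \ref{lem:memory},
\begin{equation}\label{blocksum}
    \sum_{t\in I_j}h_t\leq P\,D(X^{(j)})+\frac{C}{1-\rho}\leq-\gamma P+\frac C{1-\rho}.
\end{equation}
Choose $P$ so that the right side is at most $-1$.  Let $t_j\colonequals\min I_j$ and $y_t\colonequals-\alpha_th_t$.  By \eqref{steps}, $\alpha_t/\alpha_{t_j}\to1$ uniformly over $t\in I_j$, and therefore $\sum_j\alpha_{t_j}=\infty$.  Since $(h_t)$ is bounded, $Y_j\geq\alpha_{t_j}/2$ for large $j$, and $\sum_{t\in I_j}|y_t|\to0$.  Lemma \ref{lem:projection} gives $x_t\to1$.

In case (i), take $P$ to be a large multiple of the period of $X$.  Then every block sum of $h_t$ is at least $1$, and the same argument applied to $-x_t$ gives $x_t\to-1$.

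Finally, $R_T=\sum_{t=1}^Tg_tx_t+|\sum_{t=1}^Tg_t|$, the slopes are bounded, and $\frac1T\sum_{t=1}^Tg_t\to\delta/n$.  So $x_t\to x_\infty$ implies $R_T/T\to(1+x_\infty)\delta/n$.
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The evenly spaced order comes from a shift of $X^*$, which has drift $S(a)/n$.  So part (i) follows from Lemma \ref{lem:transfer}(i).  If $S(a)<0$, then Theorem \ref{thm:drift} shows that Lemma \ref{lem:transfer}(ii) applies with $\gamma=-S(a)/n$.  This proves part (ii).  The last assertion follows from Lemma \ref{lem:negative} and the continuity of \eqref{sdef} in $a$.
\end{proof}

\begin{remark}
Convergence to $x=1$ does not require the functions to be linear or exactly repeated.  Suppose each one is replaced by a function whose derivative stays within $\zeta\leq1/2$ of the original slope.  Then every $h_t$ changes by at most $C'\zeta$, where $C'$ depends only on $a,b,q$.  If $C'\zeta\leq\gamma/2$, then the block sums in \eqref{blocksum} are at most $-\gamma P/2+C/(1-\rho)$.  So $x_t\to1$ for every order, with a tolerance $\zeta$ that does not depend on $k$.
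\end{remark}

\section{Moderate Momentum}\label{sec:moderate}

From now on $n=3$.  In this section we prove Theorem \ref{thm:main2}(i).

It is convenient to let $X$ be any stationary random sequence in $\{0,1\}^\Z$ with $\P(X_0=1)=1/3$, and to define $D(X)\colonequals\E H_0$.  A pattern becomes such a sequence after a uniformly random shift, and the two definitions of $D$ agree.  We write $D_a$ to show the dependence on $a$.  For $\lambda\in[0,1)$, let
\[
    A_t^\lambda\colonequals(1-\lambda)\sum_{\ell\geq0}\lambda^\ell X_{t-\ell}\in[0,1],\qquad
    A^\lambda\colonequals A_0^\lambda,
\]
and let $\sigma_\lambda$ be the standard deviation of $A^\lambda$.  Note that $A^0=X_0$ and $\sigma_0=\sqrt2/3$.

By \eqref{mvdef}, $H_0=((a+1)A^b-1)\,\phi(1+(a^2-1)A^q)$.  On $[1,\infty)$ we have $\phi\leq1$ and $|\phi'|\leq1/2$, so differentiating in $a$ gives
\begin{equation}\label{lipa}
    |D_{2+\delta}(X)-D_2(X)|\leq10\,\delta,\qquad\forall\,0\leq\delta\leq1.
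\end{equation}
Let $\kappa\colonequals\phi(1)-\phi(4)>0$ and $\psi(y)\colonequals(\phi(1)-\phi(1+3y))/\kappa$ for $y\in[0,1]$.  Then $\psi(0)=0$, $\psi(1)=1$, and, since $\E A^b=1/3$,
\begin{equation}\label{dcov}
    D_2(X)=-3\kappa\,\Gamma(X),\qquad\Gamma(X)\colonequals\Cov\bigl(A^b,\psi(A^q)\bigr).
\end{equation}
With $r=\sqrt{1+3y}\in[1,2]$, we have
\[
    \psi'(y)=\frac{3(1+\eps)(2+\eps)}{2r(r+\eps)^2},\qquad
    -\frac{\psi''(y)}{\psi'(y)}=\frac3{2r}\Bigl(\frac1r+\frac2{r+\eps}\Bigr)\in\Bigl[\frac38,\frac92\Bigr].
\]
Therefore, for every $\eps\geq0$,
\begin{equation}\label{psibounds}
    \frac38\leq\psi'\leq3,\qquad\frac18\leq-\psi''\leq14.
\end{equation}

If $\psi$ were linear, then $\Gamma$ would be positive for all parameters and all $X$, by the following lemma.

\begin{lemma}\label{lem:cov}
For all $b,q,\lambda\in[0,1)$,
\[
    \Cov(A^b,A^q)\geq\frac{\sqrt{(1-b^2)(1-q^2)}}{1-bq}\,\sigma_b\sigma_q,\qquad
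    \sigma_\lambda\geq\frac{1-\lambda}{1+\lambda}\,\sigma_0.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $X-1/3$ on the unit circle.  Then
\[
    \sigma_\lambda^2=\int\frac{(1-\lambda)^2}{|1-\lambda\zeta|^2}\,d\nu(\zeta),\qquad
    \Cov(A^b,A^q)=(1-b)(1-q)\int\frac{1+bq-(b+q)\operatorname{Re}\zeta}{|1-b\zeta|^2\,|1-q\zeta|^2}\,d\nu(\zeta).
\]
The bound on $\sigma_\lambda$ follows from $|1-\lambda\zeta|\leq1+\lambda$.  For $|\zeta|=1$,
\[
    1+bq-(b+q)\operatorname{Re}\zeta=\frac{(1-b^2)|1-q\zeta|^2+(1-q^2)|1-b\zeta|^2}{2(1-bq)}.
\]
Hence
\[
    \Cov(A^b,A^q)=\frac{(1+b)(1-q)\sigma_b^2+(1-b)(1+q)\sigma_q^2}{2(1-bq)},
\]
and the arithmetic-geometric mean inequality completes the proof.
\end{proof}

We treat the nonlinear part of $\psi$ as a perturbation, as in the circle criterion of control theory.

\begin{proof}[Proof of Theorem \ref{thm:main2}(i)]
By Theorem \ref{thm:main}, we may assume $b>q$.  By \eqref{lipa}, \eqref{dcov} and Lemma \ref{lem:transfer}(ii), it suffices to bound $\Gamma(X)$ below by a positive constant that does not depend on $X$.  Lemma \ref{lem:cov} gives such bounds for $\sigma_b$ and $\sigma_q$.

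Suppose first that $q<b\leq\sqrt q$.  Then
\[
    0<\frac{b-q}{1-bq}\leq\frac{b-b^2}{1-b^3}\leq\frac13,\qquad
    \frac{(1-b^2)(1-q^2)}{(1-bq)^2}=1-\Bigl(\frac{b-q}{1-bq}\Bigr)^2\geq\frac89.
\]
By \eqref{psibounds}, the function $\psi(y)-\frac{27}{16}y$ is $\frac{21}{16}$-Lipschitz, so its value at $A^q$ has standard deviation at most $\frac{21}{16}\sigma_q$.  Lemma \ref{lem:cov} and the Cauchy--Schwarz inequality give
\[
    \Gamma(X)\geq\Bigl(\frac{27}{16}\cdot\frac{\sqrt8}{3}-\frac{21}{16}\Bigr)\sigma_b\sigma_q\geq\frac14\,\sigma_b\sigma_q.
\]

Suppose next that $b>q$ and $1-b\geq24q^2(1-q)$.  Then $24q^2<1$, so $q<1/4$ and $1-b^2>1-b\geq18q^2$.  If $X_0=0$, then $A^q\leq q$, so $0\leq\psi(A^q)\leq3q$.  If $X_0=1$, then $1\geq\psi(A^q)\geq A^q\geq1-q$, by concavity of $\psi$.  Thus $\psi(A^q)-X_0$ takes values in $[-q,3q]$, and its standard deviation is at most $2q$.  Applying Lemma \ref{lem:cov} to the pair $(b,0)$,
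\[
    \Gamma(X)\geq\Cov(A^b,X_0)-2q\sigma_b\geq\Bigl(\frac{\sqrt{2(1-b^2)}}3-2q\Bigr)\sigma_b.
\]
The constant in parentheses is positive since $1-b^2>18q^2$.
\end{proof}

\section{Large Momentum}\label{sec:large}

We now construct the order in Theorem \ref{thm:main2}(ii).  Since $\phi$ is convex, clumping the large slopes together increases the mean of $\phi(v_t)$ without changing the mean slope.  So the order can make Adam's steps longer or shorter on average.  We build up positive momentum and spend it while the steps are long.  We then build up negative momentum and spend it while the steps are short.

We write $1^J$ for a string of $J$ ones, and similarly for other repeated strings.

\begin{lemma}\label{lem:gap}
Let $L\colonequals\lceil672/(1-q)\rceil$.  Let $\psi_{\rm even}$ and $\psi_{\rm clump}$ be the means of $\psi(A_t^q)$ for the patterns that repeat $100$ and $1^L0^{2L}$, respectively.  Then $\psi_{\rm even}-\psi_{\rm clump}\geq q/144$.
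\end{lemma}

\begin{proof}
The function $\psi(y)-y$ vanishes at $0$ and $1$, so \eqref{psibounds} gives
\[
    \frac1{16}\,y(1-y)\leq\psi(y)-y\leq7y(1-y),\qquad\forall\,y\in[0,1].
\]
Both patterns have $\av{A^q}=1/3$.  For the first, $A_t^q$ takes the values $q^i/(1+q+q^2)$, $i=0,1,2$.  So
\[
    \av{A^q(1-A^q)}=\frac{2q}{3(1+q+q^2)}\geq\frac{2q}9,\qquad
    \psi_{\rm even}\geq\frac13+\frac q{72}.
\]
For the second, at the $i$-th step of a run of equal symbols we have $A_t^q(1-A_t^q)\leq|A_t^q-X_t|\leq q^i$.  There are two runs per period, so
\[
    \psi_{\rm clump}\leq\frac13+\frac{7}{3L}\cdot\frac{2q}{1-q}\leq\frac13+\frac q{144}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}(ii)]
The hypothesis forces $q>0$.  Let $\eta\colonequals1-b$, and let $L$ be as in Lemma \ref{lem:gap}.  Let $N$ be a multiple of $3L$ with $1/\eta\leq N\leq1/\eta+3L$, and let $J\geq L$ be an integer to be chosen.  Let $X$ be the pattern of period $P\colonequals3J+2N$ that repeats the four segments
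\[
    1^J,\qquad(1^L0^{2L})^{N/(3L)},\qquad0^{2J},\qquad(100)^{N/3}.
\]
One third of its symbols are ones.  By \eqref{lipa}, \eqref{dcov} and Lemma \ref{lem:transfer}(i), it suffices to show that $\Gamma(X)<0$.  All implied constants below are absolute.

Define the forward averages
\[
    W_t\colonequals\eta\sum_{i\geq0}b^i\psi(A_{t+i}^q)\in[0,1].
\]
Then $|W_t-W_{t+1}|=\eta\,|\psi(A_t^q)-W_{t+1}|\leq\eta$.  By periodicity,
\[
    P\,\Gamma(X)=\sum_{t=1}^P\Bigl(A_t^b-\frac13\Bigr)\psi(A_t^q)=\sum_{t=1}^P\Bigl(X_t-\frac13\Bigr)W_t.
\]
Let $t_1$ and $t_2$ be the first times of the second and fourth segments.  The first segment contributes $\frac23JW_{t_1}+O(J^2\eta)$ to the last sum, and the third contributes $-\frac23JW_{t_2}+O(J^2\eta)$.  The other two segments split into $2N/(3L)$ intervals of length $3L$, on each of which $X_t-1/3$ sums to zero.  Each such interval contributes $O(L^2\eta)$, for a total of $O(NL\eta)=O(L+L^2\eta)$.  Since $L\leq J$,
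\begin{equation}\label{cycle}
    P\,\Gamma(X)=-\frac23J\,(W_{t_2}-W_{t_1})+O(L+J^2\eta).
\end{equation}

We next estimate $W_{t_2}-W_{t_1}$.  For $0\leq i<N$, the number $A^q_{t_1+i}$ is within $q^{i+1}$ of the corresponding value for the pattern that repeats $1^L0^{2L}$.  Since $\psi$ is $3$-Lipschitz and $1/(1-q)\leq L$, all partial sums of the sequence $(\psi(A^q_{t_1+i})-\psi_{\rm clump})_{0\leq i<N}$ are $O(L)$.  Summation by parts then gives
\[
    W_{t_1}=(1-b^N)\psi_{\rm clump}+b^NW_{t_1+N}+O(L\eta).
\]
Also $W_{t_1+N}=W_{t_2}+O(J\eta)$.  The same reasoning applies to the fourth segment, where $W_{t_2+N}=W_{t_1}+O(J\eta)$ by periodicity.  Thus
\begin{align*}
    W_{t_1}&=(1-b^N)\psi_{\rm clump}+b^NW_{t_2}+O(J\eta),\\
    W_{t_2}&=(1-b^N)\psi_{\rm even}+b^NW_{t_1}+O(J\eta).
\end{align*}
We have $b^N\leq e^{-\eta N}\leq1/2$.  Subtracting and using Lemma \ref{lem:gap},
\[
    W_{t_2}-W_{t_1}=\frac{1-b^N}{1+b^N}(\psi_{\rm even}-\psi_{\rm clump})+O(J\eta)\geq\frac q{432}-O(J\eta).
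\]
By \eqref{cycle}, there is an absolute constant $C_1\geq1$ such that
\[
    P\,\Gamma(X)\leq-\frac{Jq}{648}+C_1L+C_1J^2\eta.
\]
Choose $J\colonequals\lceil2000\,C_1L/q\rceil$.  Then $C_1L\leq Jq/2000$, and $J\leq C_2/(q(1-q))$ for an absolute constant $C_2$.  Let $c_0\colonequals1/(2000\,C_1C_2)$.  If $\eta\leq c_0q^2(1-q)$, then $C_1J^2\eta\leq Jq/2000$ as well, and so $\Gamma(X)<0$.
\end{proof}

\appendix
\section{Adam with Random Reshuffling}\label{sec:rr}

We use two classical inequalities.  The FKG inequality \cite{fkg71} implies that two nondecreasing functions on a finite distributive lattice have nonnegative covariance under the uniform measure.  McDiarmid's inequality \cite{mcd89} concerns a function $Z$ of finitely many independent random variables.  If changing the $i$-th variable changes $Z$ by at most $c_i$, then $\P(Z-\E Z\geq r)\leq\exp(-2r^2/\sum_ic_i^2)$ for all $r>0$.

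\begin{proof}[Proof of Theorem \ref{thm:main3}]
Let $X_t$ be the indicator of $g_t=a$, and extend $X$ to all of $\Z$ using further independent epochs.  Shifting $X$ by an independent uniform element of $\{1,\ldots,3k\}$ gives a stationary sequence $\widetilde X$.

\textbf{Step 1.  A drift bound that is uniform in $k$.}  Fix $t$.  Read each earlier epoch backward from its last position.  Read the epoch containing $t$ backward from $t$, continuing cyclically within that epoch.  In each epoch, the partial sums of $X$ along this reading form a path $(N_0,\ldots,N_{3k})$ with $N_0=0$, $N_{3k}=k$ and increments in $\{0,1\}$.  These paths are independent and uniformly distributed.  The set of such paths is closed under pointwise minimum and maximum, so it is a finite distributive lattice, and so is any finite power of it.

Each backward count $X_t+X_{t-1}+\cdots+X_{t-\ell}$ is a nondecreasing function of the paths.  By summation by parts, every truncation of the series defining $A_t^\lambda$ is a nonnegative combination of backward counts.  By \eqref{psibounds}, the function $\psi(y)-\frac38y$ is nondecreasing.  Applying the FKG inequality to the truncations, which converge uniformly, we get
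\[
    \Cov\bigl(A_t^b,\psi(A_t^q)\bigr)\geq\frac38\Cov(A_t^b,A_t^q).
\]
Since $\E A_t^b=1/3$ for every $t$, averaging either covariance over $1\leq t\leq3k$ gives the corresponding covariance for $\widetilde X$.  By Lemma \ref{lem:cov}, $\Gamma(\widetilde X)$ is therefore at least a positive constant depending only on $b,q$.  By \eqref{lipa} and \eqref{dcov}, there are $d,\gamma>0$, depending only on $b,q,\eps$, such that
\begin{equation}\label{rrdrift}
    D_{2+\delta}(\widetilde X)\leq-\gamma,\qquad\forall\,0<\delta\leq d,\quad k\geq1.
\end{equation}

\textbf{Step 2.  Convergence of the iterates.}  Fix $k$ and $\delta\in(0,d]$.  Constants may now depend on everything except $j$.  Partition time into consecutive blocks, where $I_j$ consists of $\lceil\sqrt j\rceil$ epochs, and let $Z_j\colonequals\sum_{t\in I_j}h_t$.  By \eqref{rrdrift} and Lemma \ref{lem:memory},
\[
    \E Z_j\leq-\gamma|I_j|+O(1).
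\]
By Lemma \ref{lem:memory} again, changing one epoch inside $I_j$ changes $Z_j$ by $O(1)$, and changing an epoch that ends $\ell$ steps before $I_j$ changes $Z_j$ by $O(\rho^\ell)$.  So McDiarmid's inequality gives $c>0$ such that
\[
    \P\bigl(Z_j>-\gamma|I_j|/2\bigr)\leq e^{-c\sqrt j}
\]
for all large $j$.  By the Borel--Cantelli lemma, almost surely $Z_j\leq-\gamma|I_j|/2$ for all large $j$.

Let $t_j\colonequals\min I_j$.  Then $t_j\asymp j^{3/2}$ and $|I_j|\asymp j^{1/2}$.  So $\alpha_t/\alpha_{t_j}\to1$ uniformly over $t\in I_j$, and $\alpha_{t_j}|I_j|\asymp j^{-1/4}$.  Since $(h_t)$ is bounded, almost surely, for all large $j$,
\[
    -\sum_{t\in I_j}\alpha_th_t\geq\frac\gamma4\,\alpha_{t_j}|I_j|\asymp j^{-1/4},\qquad
    \sum_{t\in I_j}\alpha_t|h_t|=O(j^{-1/4}).
\]
Lemma \ref{lem:projection} gives $x_t\to1$.  The last paragraph of the proof of Lemma \ref{lem:transfer} then gives $R_T/T\to2\delta/3$.
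\end{proof}

\end{document}
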